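\documentclass{amsart}
\usepackage[T1]{fontenc}
\usepackage[a4paper,margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,hyperref}

\newcommand*\dif{\mathop{}\!\mathrm{d}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Lik}{\mathcal{L}}
\newcommand{\KL}{\mathcal{K}}
\newcommand{\TT}{\mathcal{T}}
\newcommand{\nrm}[1]{\lVert #1\rVert}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\renewcommand{\theassumption}{\Alph{assumption}}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\begin{document}

\title[The limit law of the sparsity test]{A short proof of the limit law of the sparsity test for multivariate Hawkes processes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Lotz's sparsity test superposes $n$ independent marked Hawkes processes and asks whether a group of adjacency coefficients vanishes. Under the null hypothesis, its likelihood ratio converges to a difference of squared distances from a Gaussian vector to two cones. We give a short proof of this theorem, in which the only limit theorems are those for i.i.d.\ sums. One application of bounded convergence reduces both the likelihood and the score to such sums. The proof needs no regularity in time, no product form for the kernel, no stability condition, and only a first moment for the marks. We also show by two examples that an identifiability property and a uniformity in time, both used in the original proof, are missing from its printed hypotheses and cannot be left out.
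\end{abstract}

\subjclass[2020]{62F03, 62F12, 62F30, 60G55}
\keywords{Hawkes process, likelihood ratio test, boundary parameter}
\maketitle

\section{Introduction}

\subsection{Motivation}
In a multivariate Hawkes process (\textsc{mhp}), each event at coordinate $l$ raises the later rate of events at coordinate $k$ through a kernel $\varphi_{kl}\ge0$. The mass $\alpha_{kl}$ of the kernel measures the influence of $l$ on $k$. To test for the absence of influence is thus to test $\alpha_{kl}=0$, a value on the boundary of the parameter space, where Wilks' theorem does not apply. Lotz~\cite{Lotz} treats this problem when $n$ independent trajectories on a fixed interval are merged into one process, with intensity
\[
\lambda^{(n)}_{k,t}(\theta)=n\mu_k\Big(\frac tT,\theta\Big)+\sum_{l=1}^K\sum_{t^l_j<t}\varphi_{kl}(t-t^l_j,X^l_j,\theta).
\]
Here $t^l_j$ and $X^l_j$ are the event times and marks of coordinate $l$. The main result of that paper, its Theorem~1, is the limit law of the likelihood ratio statistic (\textsc{lrs}) as $n\to\infty$.

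The proof takes up sections 5 to 7 of~\cite{Lotz}. A Volterra resolvent, integration by parts and Doob's inequality give a law of large numbers for the intensity, uniform in time, and then the consistency of the maximum likelihood estimator (\textsc{mle}). Rebolledo's theorem gives the normality of the score. A martingale concentration inequality and chaining give $\sqrt n$-bounds, uniform in $\theta$, and these are fed into Geyer's theorem on constrained \textsc{m}-estimators~\cite{Geyer}.

We know of no other proof. The closest results in the same regime are those of Chen \& Hall~\cite{ChenHall} for univariate processes and of Ogihara \& Yoshida~\cite{OY} for point process regressions. Both concern interior parameters and use martingale central limit theorems. The second gets uniformity in $\theta$ from third derivatives and the Burkholder--Davis--Gundy and Sobolev inequalities. Kwan \textit{et al.}~\cite{KCD} and Deschatre \textit{et al.}~\cite{DGL} work in a different, locally ergodic regime. General theorems on boundary tests for dependent data, such as those of Andrews~\cite{Andrews} and Ekvall \textit{et al.}~\cite{Ekvall}, take consistency, a quadratic expansion and the convergence of the score as hypotheses. They leave the part of the work that concerns Hawkes processes to be done.

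\subsection{Contribution and organisation of the paper}
We prove the limit law directly. Section~\ref{sec:model} describes the model. Section~\ref{sec:main} states the result, Theorem~\ref{thm:main}, and compares its hypotheses with those of~\cite{Lotz}. Ours are weaker than those under which the original proof operates. That proof uses three properties besides its numbered assumptions, which we list in section~\ref{sec:compare}. The numbered assumptions alone do not imply the theorem, as the appendix shows. The proofs are in sections~\ref{sec:prep} and~\ref{sec:proof}, and do not depend on the appendix.

The strategy is as follows. At each fixed time, $\lambda^{(n)}/n$ is an average of i.i.d.\ functions of $\theta$, so it converges in $\mathcal C^2$ to its mean $\bar\lambda$. If $\ln(\lambda^{(n)}/n)$ is replaced by $\ln\bar\lambda$ in the integrands, the log-likelihood and the score both become i.i.d.\ sums. The error is evaluated at the event times, which seems to call for uniformity in time. However, the error is predictable, so the mean of its sum over the events is an ordinary time integral. After a truncation, this integral vanishes by bounded convergence. Taylor's formula then expands the log-likelihood with a remainder
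\[
o_\Prob(1)\,n|\theta-\theta_0|^2\qquad\text{uniformly over the whole parameter space.}
\]
No rate of convergence is needed for the Hessian, so there is no chaining. As the bound is global, there is no separate proof of consistency either.

Several ingredients are borrowed. The superposition device is from~\cite{Lotz}, where $\ln\bar\lambda$ is also substituted in the proof of consistency, by means of an estimate uniform in time. Freezing a predictable integrand to obtain an i.i.d.\ sum, and using laws of large numbers for random functions, are familiar from the Cox model; see Andersen \& Gill~\cite{AG} and Lin \& Wei~\cite{LinWei}. The passage from a quadratic expansion to distances to cones is Chernoff's argument~\cite{Chernoff} (see also Self \& Liang~\cite{SelfLiang}), which we write out in full. Our contribution is to show that one estimate, Lemma~\ref{lem:replace}, replaces all of the uniform analysis of the intensity.

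\section{Model and assumptions}\label{sec:model}

\subsection{Setting and notation}
The parameter space $\Theta\subset\R^d$ is compact with non-empty interior. Probabilities and expectations are taken under the true parameter $\theta_0\in\Theta$. We write $|\cdot|$ for the Euclidean norm, $u^{\otimes2}=uu^\top$, and $\partial$ for differentiation in $\theta$. At the boundary, derivatives are one-sided, along segments contained in $\Theta$. For a twice continuously differentiable function $a\in\mathcal C^2(\Theta)$, put
\[
\nrm a=\sup_\Theta\big(|a|+|\partial a|+|\partial^2a|\big).
\]
A coordinate and a time are gathered into one variable $z=(k,t)\in\TT=\{1,\dots,K\}\times[0,T]$, and $\int\cdot\dif z$ means $\sum_k\int_0^T\cdot\dif t$.

Let $N^1,N^2,\dots$ be independent copies of a marked \textsc{mhp} on $[0,T]$, with mark laws $F_1,\dots,F_K$ on $\R^m$. Thus $N^i$ has no simultaneous events, and $N^i_k(\dif t,\dif x)$ has compensator $\lambda^i((k,t),\theta_0)\dif t\,F_k(\dif x)$, where
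\begin{equation}\label{eq:intensity}
\lambda^i(z,\theta)=\mu_k\Big(\frac tT,\theta\Big)+\sum_{l=1}^K\int_{[0,t)\times\R^m}\varphi_{kl}(t-s,x,\theta)\,N^i_l(\dif s,\dif x),
\end{equation}
and the functions $\mu_k,\varphi_{kl}$ are measurable and non-negative. Forgetting the marks, we also view $N^i$ as a random measure on $\TT$. Predictability refers to the filtration generated by all the copies. By independence, each copy keeps its compensator in this filtration, and two copies almost surely never jump together.

\subsection{Aggregation and assumptions}
The superposition $N^{(n)}=N^1+\dots+N^n$ is an \textsc{mhp} with baseline $n\mu$ and kernel $\varphi$. Its intensity is $n\ell_n(z,\theta_0)$, where
\[
\ell_n(z,\theta)=\frac1n\sum_{i=1}^n\lambda^i(z,\theta).
\]
When the argument $\theta$ is omitted, as in $\ell_n(z)$, we mean the corresponding function on $\Theta$.

\begin{assumption}\label{ass:reg}
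The baseline and the kernel are $\mathcal C^2$ in $\theta$. There are constants $\mu_-,\mu_+>0$ and functions $G_l\in L^1(F_l)$, $G_l\ge1$, such that for all $k,l,x$ and $t\in[0,T]$,
\[
\mu_k(t/T,\cdot)\ge\mu_-,\qquad\nrm{\mu_k(t/T,\cdot)}\le\mu_+,\qquad\nrm{\varphi_{kl}(t,x,\cdot)}\le G_l(x).
\]
\end{assumption}

This gives an integrable envelope for each copy. The proof is in section~\ref{sec:prep}.

\begin{lemma}\label{lem:envelope}
Under Assumption~\ref{ass:reg}, there are i.i.d.\ integrable variables $V^i$ such that $N^i(\TT)\le V^i$ and $\nrm{\lambda^i(z)}\le V^i$ for all $z$.
\end{lemma}

We may therefore define $\bar\lambda(z,\theta)=\E\lambda^1(z,\theta)$ and $h(z)=\bar\lambda(z,\theta_0)$. Taking expectations in~\eqref{eq:intensity} gives
\[
\bar\lambda(z,\theta)=\mu_k\Big(\frac tT,\theta\Big)+\sum_{l=1}^K\int_0^t\int_{\R^m}\varphi_{kl}(t-s,x,\theta)F_l(\dif x)\,h(l,s)\dif s .
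\]
The information matrix of~\cite[eq.~(15)]{Lotz} then reads
\[
I=I(\theta_0)=\int\frac{\partial\bar\lambda(z,\theta_0)^{\otimes2}}{h(z)}\dif z .
\]

\begin{assumption}\label{ass:id}
The matrix $I$ is non-singular. For each $\theta\ne\theta_0$, the functions $\bar\lambda(\cdot,\theta)$ and $h$ differ on a set of positive measure.
\end{assumption}

\begin{assumption}\label{ass:geo}
The set $\Theta\cap B$ is convex for some closed ball $B$ of centre $\theta_0$ and radius $\delta>0$.
\end{assumption}

\begin{remark}
If $\mu$ and $\varphi$ are affine in $\theta$, then $\bar\lambda(\cdot,\theta)-h=(\theta-\theta_0)^\top\partial\bar\lambda(\cdot,\theta_0)$. The second half of Assumption~\ref{ass:id} then follows from the first.
\end{remark}

\subsection{Likelihood-based inference}
Up to a term free of $\theta$, the log-likelihood of $N^{(n)}$ is
\begin{equation}\label{eq:lik}
\Lik(n,\theta)=\int\ln\ell_n(z,\theta)\,N^{(n)}(\dif z)-n\int\ell_n(z,\theta)\dif z .
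\end{equation}
Let the adjacency coefficients under test be the first $p$ coordinates of $\theta$, and let $\Theta_0$ be the subset of $\Theta$ on which they vanish. The \textsc{lrs} is
\[
\Lambda_n=2\Big(\sup_{\Theta}\Lik(n,\cdot)-\sup_{\Theta_0}\Lik(n,\cdot)\Big).
\]
We denote by $\hat\theta_n$ and $\hat\theta^0_n$ any measurable maximisers over $\Theta$ and $\Theta_0$.

\section{Main results}\label{sec:main}

\subsection{Asymptotics of the likelihood ratio test}
Suppose $\theta_0\in\Theta_0$. For $S=\Theta$ or $S=\Theta_0$, the convex sets $\sqrt n\,((S\cap B)-\theta_0)$ increase with $n$. The closure of their union is a convex cone $H_S$, the Painlev\'e--Kuratowski limit of $\sqrt n(S-\theta_0)$. We write $H=H_\Theta$ and $H_0=H_{\Theta_0}$. The case considered in~\cite{Lotz} is
\begin{equation}\label{eq:cones}
H=[0,\infty)^p\times\R^{d-p},\qquad H_0=\{0\}^p\times\R^{d-p}.
\end{equation}
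Other cones arise when further coordinates of $\theta_0$ lie on the boundary. Finally, put
\[
|x|_I=|I^{1/2}x|,\qquad d_I(x,U)=\inf_{u\in U}|I^{1/2}x-I^{1/2}u| .
\]

\begin{theorem}\label{thm:main}
Let $\theta_0\in\Theta_0$. Under Assumptions~\ref{ass:reg} to~\ref{ass:geo},
\[
\Lambda_n\xrightarrow[n\to\infty]{\text{law}}d_I(X,H_0)^2-d_I(X,H)^2,\qquad X\sim\mathcal N(0,I^{-1}).
\]
\end{theorem}

The limit law of the \textsc{mle} is a by-product.

\begin{proposition}\label{prop:mle}
Under the same assumptions, $\sqrt n(\hat\theta_n-\theta_0)$ and $\sqrt n(\hat\theta^0_n-\theta_0)$ converge jointly in law to the projections of $X$ on $H$ and $H_0$ for the norm $|\cdot|_I$.
\end{proposition}

\subsection{Relation to the original statement}\label{sec:compare}
The numbered Assumptions 1 to 10 of~\cite{Lotz} may be summarised as follows.
\begin{itemize}
\item The kernel is a product $\varphi_{kl}(t,x,\theta)=f_{kl}(t,\theta)g_{kl}(x,\theta)$ (Assumption 2).
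\item The baseline is positive and continuous in $t$. The function $f$ is $\mathcal C^1$ in $t$ and uniformly equicontinuous in $\theta$. Both are $\mathcal C^2$ in $\theta$, with $\theta$-derivatives that are $\mathcal C^1$ in $t$ (Assumptions 1, 3, 6, 7).
\item The function $g$ is square integrable in $x$ and uniformly equicontinuous in $\theta$. Its first two $\theta$-derivatives are H\"older in $\theta$, uniformly in $x$ (Assumptions 4, 8).
\item Distinct parameters give distinct pairs $(\mu,\varphi)$, the process is subcritical, and $I(\theta)$ is non-singular for every $\theta$ (Assumptions 5, 9, 10).
\end{itemize}
The proof in~\cite{Lotz} also uses the following three properties.
\begin{itemize}
\item[(a)] The set $\Theta$ is convex. This is invoked in its section 7.2 for the Taylor remainder.
\item[(b)] For $\theta\ne\theta_0$, $\bar\lambda(\cdot,\theta)$ differs from $h$ on an interval. This is invoked in its section 6.2, where it is attributed to Assumptions 5 and 9.
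\item[(c)] The continuity in $\theta$ of $\mu$, $f$ and their first two $\theta$-derivatives is uniform in $t$. This is used in the proofs of its Lemmas 10 and 11. It is an explicit hypothesis in the later work~\cite[Assumption 7]{DGL}.
\end{itemize}
We read the original theorem with (a) to (c) included. The appendix shows that it is false if either (b) or (c) is simply omitted.

\begin{proposition}\label{prop:compare}
Assumptions 1 to 10 of~\cite{Lotz}, with \textup{(a)} to \textup{(c)}, imply Assumptions~\ref{ass:reg} to~\ref{ass:geo}. Hence Theorem~\ref{thm:main} contains Theorem~1 of~\cite{Lotz}.
\end{proposition}

Assumption~\ref{ass:reg} keeps only the bounds that follow from (c). It also allows discontinuous baselines and kernels, kernels that are not products, supercritical processes, and marks of infinite variance.

\section{Preparation for the proofs}\label{sec:prep}

Besides the central limit theorem for i.i.d.\ vectors, we use two textbook facts.

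\smallskip
\noindent\textit{Compensation} (see~\cite{Bremaud} or~\cite[Chapter II]{ABGK}). Let $N$ be a point process on $\TT$ with intensity $\lambda$ and no simultaneous events. For predictable $\zeta\ge0$,
\begin{equation}\label{eq:comp}
\E\int\zeta\dif N=\E\int\zeta\lambda\dif z ,
\end{equation}
and likewise with marks. Put $\dif M=\dif N-\lambda\dif z$. If $\E N(\TT)<\infty$ and $\zeta$ is bounded, predictable and $\R^d$-valued, then
\begin{equation}\label{eq:iso}
\E\int\zeta\dif M=0,\qquad\E\Big(\int\zeta\dif M\Big)^{\otimes2}=\E\int\zeta^{\otimes2}\lambda\dif z .
\end{equation}
We write $M^i$ and $M^{(n)}=M^1+\dots+M^n$ for the compensated measures of $N^i$ and $N^{(n)}$.

\smallskip
\noindent\textit{Law of large numbers} (\cite[Theorem 2]{Jennrich}). Averages of i.i.d.\ random continuous functions on $\Theta$ with integrable supremum norm converge uniformly to their mean, almost surely. We apply this to a function and to its first two derivatives, which commute with $\E$ by dominated convergence. For i.i.d.\ $\xi^i\in\mathcal C^2(\Theta)$ with $\E\nrm{\xi^1}<\infty$, it gives
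\begin{equation}\label{eq:lln}
\Big\lVert\frac1n\sum_{i=1}^n\xi^i-\E\xi^1\Big\rVert\longrightarrow0\quad\text{a.s.}
\end{equation}

\begin{proof}[Proof of Lemma~\ref{lem:envelope}]
Drop the index $i$ and set $V_t=\mu_++\sum_l\int_{[0,t]\times\R^m}G_l(x)N_l(\dif s,\dif x)$ and $V=V_T$. Then $N(\TT)\le V$ and $\nrm{\lambda(k,t)}\le V_t\le V$. Let $\tau_j$ be the time of the $j$-th event, infinite if there is none. Put $v_j(t)=\E V_{t\wedge\tau_j}$ and $\kappa_l=\int G_l\dif F_l$. By compensation,
\[
v_j(t)=\mu_++\sum_l\kappa_l\,\E\int_0^{t\wedge\tau_j}\lambda((l,s),\theta_0)\dif s .
\]
Each expectation on the right is at most $j$ by~\eqref{eq:comp}, so $v_j$ is bounded. Each is also at most $\int_0^tv_j(s)\dif s$. Gronwall's lemma gives $v_j(T)\le\mu_+\exp(T\sum_l\kappa_l)$, and we let $j\to\infty$.
\end{proof}

\section{Proof of the weak convergence of the likelihood ratio}\label{sec:proof}

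\subsection{Technical results}
The two lemmas below use only Assumption~\ref{ass:reg}. The first replaces the intensity by its mean inside the logarithm.

\begin{lemma}\label{lem:replace}
There are predictable $\mathcal C^2(\Theta)$-valued processes $r_n(z)$, with $\nrm{r_n(z)}$ bounded by a constant $C$, and events $\Omega_n$ with $\Prob(\Omega_n)\to1$, such that
\[
\ln\ell_n=\ln\bar\lambda+r_n\ \text{ on }\Omega_n,\qquad\eta_n:=\E\int\nrm{r_n(z)}\,\ell_n(z,\theta_0)\dif z\longrightarrow0 .
\]
\end{lemma}

\begin{proof}
Let $b=\E V^1+1$, and define
\[
r_n(z)=\big(\ln\ell_n(z)-\ln\bar\lambda(z)\big)\mathbf 1_{\{\nrm{\ell_n(z)}\le b\}},\qquad\Omega_n=\Big\{\frac1n\sum_{i=1}^nV^i\le b\Big\}.
\]
The process $r_n$ is predictable because $\ell_n$ is. We have $\Prob(\Omega_n)\to1$, and on $\Omega_n$ the indicator equals $1$ for all $z$.

Since $\partial\ln a=\partial a/a$ and $\partial^2\ln a=\partial^2a/a-(\partial a/a)^{\otimes2}$, the map $a\mapsto\ln a$ is bounded and continuous for $\nrm\cdot$ on the set $\{a:a\ge\mu_-,\ \nrm a\le b\}$. This set contains $\bar\lambda(z)$, and it contains $\ell_n(z)$ when the indicator equals $1$. Hence $\nrm{r_n(z)}\le C$ for some constant $C$. For each fixed $z$, \eqref{eq:lln} gives $\nrm{\ell_n(z)-\bar\lambda(z)}\to0$, and so $\nrm{r_n(z)}\to0$, almost surely. The integrand in $\eta_n$ is at most $Cb$, so $\eta_n\to0$ by bounded convergence.
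\end{proof}

The likelihood and the score are now i.i.d.\ sums, up to errors controlled by $\eta_n$. Put
\[
\bar\Lik(\theta)=\int\big(h(z)\ln\bar\lambda(z,\theta)-\bar\lambda(z,\theta)\big)\dif z,\qquad
D_n=\frac1n\Lik(n,\cdot)-\bar\Lik,\qquad Z_n=\frac1{\sqrt n}\,\partial\Lik(n,\theta_0).
\]

\begin{lemma}\label{lem:iid}
We have $\nrm{D_n}\to0$ in probability, and $Z_n\to\mathcal N(0,I)$ in law.
\end{lemma}

\begin{proof}
On $\Omega_n$,
\[
\frac1n\Lik(n,\cdot)=\frac1n\sum_{i=1}^n\Big(\int\ln\bar\lambda(z)\,N^i(\dif z)-\int\lambda^i(z)\dif z\Big)+\frac1n\int r_n\dif N^{(n)} .
\]
The summands are i.i.d., have norm at most a constant times $V^i$, and have mean $\bar\Lik$ by~\eqref{eq:comp}. By~\eqref{eq:comp} again, the last term has expected norm at most $\eta_n$. The first claim follows from~\eqref{eq:lln}.

Differentiating~\eqref{eq:lik} gives $\partial\Lik(n,\theta_0)=\int\partial\ln\ell_n(z,\theta_0)\,M^{(n)}(\dif z)$. Let $w(z)=\partial\ln\bar\lambda(z,\theta_0)$, a bounded deterministic function. On $\Omega_n$,
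\begin{equation}\label{eq:score}
Z_n=\frac1{\sqrt n}\sum_{i=1}^n\int w\dif M^i+\frac1{\sqrt n}\int\partial r_n(z,\theta_0)\,M^{(n)}(\dif z).
\end{equation}
By~\eqref{eq:iso}, the i.i.d.\ summands are centred with covariance $\int w^{\otimes2}h\dif z=I$, and the last term has second moment at most $C\eta_n$. The second claim follows from the central limit theorem.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

\textit{The limit contrast.} Let
\[
\KL(\theta)=\bar\Lik(\theta_0)-\bar\Lik(\theta)=\int h\Big(\frac{\bar\lambda(\cdot,\theta)}h-1-\ln\frac{\bar\lambda(\cdot,\theta)}h\Big)\dif z .
\]
Its gradient $\int(1-h/\bar\lambda)\,\partial\bar\lambda\dif z$ vanishes at $\theta_0$, and its Hessian there is $I$. By Assumption~\ref{ass:geo} and Taylor's formula, there is a non-decreasing function $\omega$ with $\omega(0+)=0$ such that
\begin{equation}\label{eq:local}
\big|2\KL(\theta_0+v)-|v|_I^2\big|\le\omega(|v|)\,|v|^2,\qquad\theta_0+v\in\Theta .
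\end{equation}
By Assumption~\ref{ass:id}, $I$ is positive definite and the continuous function $\KL$ is positive away from $\theta_0$. Using~\eqref{eq:local} near $\theta_0$ and compactness elsewhere, we find $c>0$ such that
\begin{equation}\label{eq:global}
\KL(\theta)\ge c|\theta-\theta_0|^2\ \text{ on }\Theta,\qquad|u|_I^2\ge c|u|^2\ \text{ on }\R^d .
\end{equation}

\smallskip
\noindent\textit{A global expansion.} There is a constant $c'$ such that, for all $a\in\mathcal C^2(\Theta)$ and $\theta_0+v\in\Theta$,
\[
|a(\theta_0+v)-a(\theta_0)-v^\top\partial a(\theta_0)|\le c'\nrm a\,|v|^2 .
\]
For $|v|\le\delta$ this is Taylor's formula, and for $|v|>\delta$ it is the triangle inequality. We apply it to $a=D_n$, whose gradient at $\theta_0$ is $Z_n/\sqrt n$. With $Q_n(u)=2\{\Lik(n,\theta_0+u/\sqrt n)-\Lik(n,\theta_0)\}$, this gives
\begin{equation}\label{eq:expansion}
\big|Q_n(u)-2u^\top Z_n+2n\KL(\theta_0+u/\sqrt n)\big|\le\varepsilon_n|u|^2\quad\text{for all }u\in\sqrt n(\Theta-\theta_0),
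\end{equation}
where $\varepsilon_n=2c'\nrm{D_n}=o_\Prob(1)$ by Lemma~\ref{lem:iid}.

\smallskip
\noindent\textit{Maximisation.} Put $X_n=I^{-1}Z_n$, which converges in law to $X$, and
\[
q_n(u)=2u^\top Z_n-|u|_I^2=|X_n|_I^2-|X_n-u|_I^2 .
\]
Let $S$ be $\Theta$ or $\Theta_0$, and let $U_n=\sqrt n(S-\theta_0)$. We work on the event $\{\varepsilon_n\le c\}$, whose probability tends to $1$. By~\eqref{eq:global} and~\eqref{eq:expansion}, both $Q_n(u)$ and $q_n(u)$ are at most $2|u||Z_n|-c|u|^2$. Both vanish at $0\in U_n$. Their maximisers over $U_n$ therefore lie in the ball of radius $R_n=2|Z_n|/c=O_\Prob(1)$. On that ball, \eqref{eq:local} and~\eqref{eq:expansion} give
\begin{equation}\label{eq:close}
|Q_n-q_n|\le\big(\varepsilon_n+\omega(R_n/\sqrt n)\big)R_n^2=o_\Prob(1).
\end{equation}
Hence $\sup_{U_n}Q_n=|X_n|_I^2-d_I(X_n,U_n)^2+o_\Prob(1)$.

The sets $U_n\cap\{|u|\le\delta\sqrt n\}$ increase to a dense subset of $H_S$, so $d_I(\cdot,U_n)\to d_I(\cdot,H_S)$ pointwise. These functions are $1$-Lipschitz for $|\cdot|_I$, so the convergence is uniform on bounded sets. As $X_n=O_\Prob(1)$, we obtain
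\begin{equation}\label{eq:sup}
2\Big(\sup_S\Lik(n,\cdot)-\Lik(n,\theta_0)\Big)=|X_n|_I^2-d_I(X_n,H_S)^2+o_\Prob(1).
\end{equation}
Subtracting the two cases gives $\Lambda_n=d_I(X_n,H_0)^2-d_I(X_n,H)^2+o_\Prob(1)$. The continuous mapping theorem ends the proof.\qed

\begin{remark}
The last step uses only the convergence of the distance functions. Thus~\eqref{eq:sup} holds for any closed $S\subset\Theta$ containing $\theta_0$, convex or not, such that $\sqrt n(S-\theta_0)$ has a Painlev\'e--Kuratowski limit $H_S$.
\end{remark}

\subsection{Proof of Proposition~\ref{prop:mle}}
Let $\hat u_n$ maximise $Q_n$ over $U_n$, and let $\pi$ be the projection on the closed convex set $H_S$ for $|\cdot|_I$. With probability tending to $1$, we have $|\hat u_n|\le R_n\le\delta\sqrt n$, so that $\hat u_n\in H_S$. The projection inequality then gives
\[
|\hat u_n-\pi(X_n)|_I^2\le|X_n-\hat u_n|_I^2-d_I(X_n,H_S)^2 .
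\]
The right-hand side is $o_\Prob(1)$ by~\eqref{eq:close} and~\eqref{eq:sup}. This holds for both choices of $S$, and $\pi$ is continuous.\qed

\subsection{Proof of Proposition~\ref{prop:compare}}
Assumption~\ref{ass:geo} follows from (a). Assumption~\ref{ass:id} follows from (b) and Assumption 10. By (c) and continuity in $t$, the functions $\mu$, $f$ and their first two $\theta$-derivatives are jointly continuous. On the compact range of $(t,\theta)$ they are therefore bounded, and $\mu$ is bounded away from $0$.

By the product rule, it remains to show that $\nrm{g(x,\cdot)}$ is $F_l$-integrable for each entry $g=g_{kl}$. Equicontinuity provides a finite set of points $\vartheta_j\in\Theta$ such that $\sup_\Theta g(x,\cdot)\le1+\sum_jg(x,\vartheta_j)$ for all $x$, and this bound is integrable. The interior of $\Theta$ contains a segment of some length $s>0$ in each coordinate direction. For differentiable $a$, the mean value theorem on the $i$-th segment gives
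\[
\sup_\Theta|\partial_ia|\le\frac2s\sup_\Theta|a|+\sup_{\theta,\theta'\in\Theta}|\partial_ia(\theta)-\partial_ia(\theta')| .
\]
Apply this to $a=g(x,\cdot)$, and then to $a=\partial_jg(x,\cdot)$. In both cases the H\"older condition bounds the last term uniformly in $x$.\qed

\appendix
\section{On the hypotheses of the original statement}

Each of the two examples below satisfies Assumptions 1 to 10 of~\cite{Lotz}, has a rectangle for $\Theta$, and has the cones~\eqref{eq:cones} with $p=1$, $d=2$. The limit asserted in~\cite{Lotz} is then $\frac12\chi^2_0+\frac12\chi^2_1$. In neither example does $\Lambda_n$ converge to that law.

In both, $K=T=1$, $g\equiv1$, $\theta=(\alpha,\gamma)$ with $\alpha\in[0,\frac12]$, and $\theta_0=(0,0)$. The kernel is $\alpha\Phi$, where $\Phi$ is a smooth probability density on $\R^+$ equal to $\frac12$ on $[0,1]$. The baseline $\mu(t,\gamma)$ satisfies $\mu(\cdot,0)=1$. Thus $N^{(n)}$ is a Poisson process of rate $n$, and
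\[
\ell_n(t,\theta)=\mu(t,\gamma)+\frac{\alpha}{2n}N^{(n)}_{t-},\qquad\bar\lambda(t,\theta)=\mu(t,\gamma)+\frac{\alpha t}2 .
\]
Our baselines are positive and smooth in each variable, as are their $\gamma$-derivatives in $t$, and distinct values of $\gamma$ give distinct baselines. So Assumptions 1 to 9 hold. Let $h_\theta$ be the mean intensity under $\theta$. Assumption 10 asks that $\partial_\gamma\mu(t,\gamma)$ and $\int_0^th_\theta$ be linearly independent functions of $t$. This is the case whenever $\partial_\gamma\mu(0,\gamma)\ne0$.

\subsection{On identifiability}
Take
\[
\mu(t,\gamma)=1-\frac{\gamma t}4+\gamma(1-\gamma)(1+6t^2),\qquad\gamma\in[-\tfrac1{10},1].
\]
Here $\partial_\gamma\mu(0,\gamma)\ne0$ unless $\gamma=\frac12$. At $\gamma=\frac12$ we have $\partial_\gamma\mu=-t/4$. Linear dependence would then make $h_\theta$ constant, and hence $\mu(\cdot,\frac12)$ affine, which it is not. So Assumption 10 holds, and so does (c). Property (b) fails at exactly one point, $\theta_*=(\frac12,1)$.

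Let $W_n(t)=(N^{(n)}_t-nt)/\sqrt n$, which converges in law to a Brownian motion $W$ by Donsker's theorem. The restricted model $\Theta'=\Theta\cap\{\alpha\le\frac14\}$ satisfies Assumptions~\ref{ass:reg} to~\ref{ass:geo}. By~\eqref{eq:score}, the left-hand side of~\eqref{eq:sup} equals $A(W_n)+o_\Prob(1)$ for $S=\Theta'$ and $A_0(W_n)+o_\Prob(1)$ for $S=\Theta_0$. Here $A(y)$ and $A_0(y)$ are continuous functions of the vector
\[
\int_0^1w\dif y,\qquad w(t)=\Big(\frac t2,\ 1+6t^2-\frac t4\Big)^\top,
\]
and they vanish when it does. Integration by parts shows that they are continuous in $y$ for the uniform norm. The asserted limit is the law of $A(W)-A_0(W)$.

At $\theta_*$ we have $\ell_n(t,\theta_*)=1+W_n(t-)/(4\sqrt n)$. Expanding the logarithm gives
\[
2\big(\Lik(n,\theta_*)-\Lik(n,\theta_0)\big)=\frac12\int_0^1W_n(t-)\dif W_n(t)-\frac1{16n}\int_0^1W_n(t-)^2\dif N^{(n)}_t+o_\Prob(1).
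\]
Since $2\int_0^1W_n(t-)\dif W_n(t)=W_n(1)^2-N^{(n)}_1/n$, this is at least $A_*(W_n)+o_\Prob(1)$, where
\[
A_*(y)=\tfrac14\big(y(1)^2-1\big)-\tfrac1{16}\sup_ty(t)^2 .
\]
Therefore $\Lambda_n\ge\max(A,A_*)(W_n)-A_0(W_n)+o_\Prob(1)$.

For $y(t)=12t-9t^2$, we have $\int_0^1w\dif y=0$, $y(1)=3$ and $\sup|y|=4$. Hence $A(y)=0$ and $A_*(y)=1$. Wiener measure charges every uniform neighbourhood of $y$, so $\Prob(A_*(W)>A(W))>0$. It follows that
\[
\liminf_n\E\arctan\Lambda_n\ge\E\arctan\big(\max(A,A_*)(W)-A_0(W)\big)>\E\arctan\big(A(W)-A_0(W)\big),
\]
which rules out the asserted limit.

\subsection{On uniformity in time}
Let $\psi$ be a smooth probability density on $\R$ supported in $[1,2]$, and let $L\ge1$. For $\gamma\in[-\frac12,\frac12]$, take
\[
\mu(t,\gamma)=1+\gamma\quad(\gamma\ge0),\qquad\mu(t,\gamma)=1+\gamma+\frac L{|\gamma|}\psi\Big(\frac t{|\gamma|}\Big)\quad(\gamma<0).
\]
For fixed $t$, the last term vanishes when $\gamma$ is near $0$, so $\mu$ is smooth in each variable. As $\mu(0,\gamma)=1+\gamma$, Assumption 10 and (b) hold. Property (c) fails, since $\mu$ is unbounded.

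Put $c_\psi=2+2\sup\psi$. For $\gamma<0$ we have $\int_0^1\ell_n\dif t\ge L$, and $\ell_n(t,\theta)\le c_\psi L/t$ on the event $\{N^{(n)}_1\le2n\}$. By the law of large numbers,
\[
\sup_{\theta:\,\gamma<0}\frac1n\Lik(n,\theta)\le\int_0^1\ln\frac{c_\psi L}t\dif t-L+o_\Prob(1)=\ln(c_\psi L)+1-L+o_\Prob(1).
\]
Choose $L$ so large that this constant is below $n^{-1}\Lik(n,\theta_0)=-1$. With probability tending to $1$, $\Lambda_n$ is then the \textsc{lrs} of the model restricted to $\gamma\ge0$.

Theorem~\ref{thm:main} applies to that model, with $H$ a quadrant and $H_0$ one of its edges. For $|\cdot|_I$, the angle of the quadrant is the angle between the functions $1$ and $t$ in $L^2[0,1]$, namely $\pi/6$. The limit is positive exactly when the angle of $X$, measured from $H_0$ towards the other edge, lies in $(0,\pi/6+\pi/2)$. This has probability $\frac13$, whereas the asserted limit is positive with probability $\frac12$.

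\begin{thebibliography}{99}

\bibitem{ABGK} P.~K. Andersen, \O.~Borgan, R.~D. Gill and N.~Keiding. \textit{Statistical Models Based on Counting Processes}. Springer, 1993.

\bibitem{AG} P.~K. Andersen and R.~D. Gill. Cox's regression model for counting processes: a large sample study. \textit{Ann. Statist.} 10 (1982), 1100--1120.

\bibitem{Andrews} D.~W.~K. Andrews. Testing when a parameter is on the boundary of the maintained hypothesis. \textit{Econometrica} 69 (2001), 683--734.

\bibitem{Bremaud} P.~Br\'emaud. \textit{Point Processes and Queues: Martingale Dynamics}. Springer, 1981.

\bibitem{ChenHall} F.~Chen and P.~Hall. Inference for a nonstationary self-exciting point process with an application in ultra-high frequency financial data modeling. \textit{J. Appl. Probab.} 50 (2013), 1006--1024.

\bibitem{Chernoff} H.~Chernoff. On the distribution of the likelihood ratio. \textit{Ann. Math. Statist.} 25 (1954), 573--578.

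\bibitem{DGL} T.~Deschatre, P.~Gruet and A.~Lotz. A non-local estimator for locally stationary Hawkes processes. arXiv:2506.02631, 2025.

\bibitem{Ekvall} K.~O. Ekvall, O.~H\"ossjer, M.~Bottai and J.~M.~P. Albin. Asymptotics for likelihood ratio tests of boundary points with singular information and unidentifiable nuisance parameters. arXiv:2605.08471, 2026.

\bibitem{Geyer} C.~J. Geyer. On the asymptotics of constrained M-estimation. \textit{Ann. Statist.} 22 (1994), 1993--2010.

\bibitem{Jennrich} R.~I. Jennrich. Asymptotic properties of non-linear least squares estimators. \textit{Ann. Math. Statist.} 40 (1969), 633--643.

\bibitem{KCD} T.-K.~J. Kwan, F.~Chen and W.~Dunsmuir. Likelihood inference of the non-stationary Hawkes process with non-exponential kernel. arXiv:2408.09710, 2024.

\bibitem{LinWei} D.~Y. Lin and L.~J. Wei. The robust inference for the Cox proportional hazards model. \textit{J. Amer. Statist. Assoc.} 84 (1989), 1074--1078.

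\bibitem{Lotz} A.~Lotz. A sparsity test for multivariate Hawkes processes. arXiv:2405.08640, 2024.

\bibitem{OY} T.~Ogihara and N.~Yoshida. Quasi likelihood analysis of point processes for ultra high frequency data. arXiv:1512.01619, 2015.

\bibitem{SelfLiang} S.~G. Self and K.-Y. Liang. Asymptotic properties of maximum likelihood estimators and likelihood ratio tests under nonstandard conditions. \textit{J. Amer. Statist. Assoc.} 82 (1987), 605--610.

\end{thebibliography}

\end{document}
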